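# Local Cointegration, Pooled Densities, and a Single Shape of Warming: Sharp Limits for Distributional Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional cointegration relates the centered log-ratio (CLR) of a cross-sectional temperature density to integrated forcings and gives each forcing its own response function. We determine how much of this freedom remains when every location is itself linearly cointegrated with the forcings. The results concern population densities and driftless forcings with nondegenerate conditional distributions. If two response functions are linearly independent, the mean square of the CLR residual at date $t$ is at least of order $\sqrt t$, so between-cointegration with finite variance fails. The bound is sharp: for arbitrary Lipschitz responses, we construct a population that attains it up to any divergent factor. Among continuous responses, we characterize those compatible with a uniformly bounded residual; they must be multiples of one strictly monotone function. A residual jointly stationary with the local disturbances and forcing increments is possible exactly when that function is linear or an arctangent, corresponding to Gaussian and Pearson type IV densities.

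## 1 Introduction

Climate econometric models commonly treat temperature as a linear function of radiative forcing plus a stationary disturbance. Nam and Seo (2026) extend this relation to the density of local temperature anomalies. Their *between-cointegration* condition requires the CLR of that density to be linear in the forcings up to a stationary residual. They do not reject the condition, and they estimate differently shaped responses to CO₂ and non-CO₂ forcing. The density, however, is formed by pooling locations. We ask whether their conclusion can be strengthened so that cointegration holds both for the density and for the locations that generate it.

The aggregation literature compares micro and macro cointegration for averages (Gonzalo, 1993; Pesaran and Smith, 1995; Trapani and Urga, 2010). With common regressors, the mean inherits cointegration from the individual units, however heterogeneous their slopes. Densities behave differently. Beare (2017) shows that nonnegativity excludes stochastic trends from the untransformed density model of Chang, Kim and Park (2016). Seo and Beare (2019) remove that obstacle through the CLR geometry, in which any response operator defines a valid density process. This leaves open which operators a cointegrated cross-section can generate.

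We find that it can generate only one shape. Under the nondegeneracy conditions of Section 2, linearly independent responses force the mean squared residual to grow at least as fast as $\sqrt t$. No larger order is a valid lower bound for any Lipschitz response operator. For continuous responses, we also give necessary and sufficient conditions for a bounded residual and for a jointly stationary one.

The arguments draw on three literatures. The pooled density is a Radon transform, as in random coefficient regression (Beran, Feuerverger and Hall, 1996). Our sharpness example adapts the Venetian blind method behind the covering and projection theorems of Davies (1952) and Falconer (1986), recently extended by Chang, McDonald and Taylor (2023) and Chang et al. (2026). Those theorems prescribe sets, whereas our rate requires control of log densities as the forcing diverges. Finally, the stationary case reduces to a quadratic variance calculation of the kind in Morris (1982). Its non-Gaussian example uses an identity of Paulsen (1993) and Baldi et al. (2001).

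Section 2 defines the pooled response, Section 3 describes the attainable responses, and Section 4 discusses their interpretation. Formal assumptions, theorems, and proofs are in the Supplementary Appendix.

## 2 Local cointegration and the cost of pooling

### 2.1 The pooled response

Let $\mathbf x_t\in\mathbb R^d$ be an integrated forcing vector. The anomaly at location $i$ is
$$y_{it}=u_{it}+\lambda_i'\mathbf x_t ,$$
where $u_{it}$ collects the local intercept and all stationary shocks. The loadings $\lambda_i$ have an arbitrary cross-sectional distribution $G$. Among locations with loading $\lambda$, the cross-sectional density of $u_{it}$ is $p_t(\cdot\mid\lambda)$, which is random when there are common shocks. The pooled density is $f_t=F_{p_t}(\cdot,\mathbf x_t)$, where
$$F_p(s,x)=\int p(s-\lambda'x\mid\lambda)\,G(d\lambda).$$

Following Nam and Seo, we restrict the density to a window $I=[a,b]$ and set $Y_t=\operatorname{clr}f_t=\log f_t-|I|^{-1}\int_I\log f_t$. This lies in $\mathcal H_Y=\{g\in L^2(I):\int_Ig=0\}$ and is unaffected by renormalization. For $\beta_0,\dots,\beta_d\in\mathcal H_Y$, define
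$$Bx=\sum_{j=1}^d\beta_jx_j,\qquad U_t=Y_t-\beta_0-B\mathbf x_t .$$
Their null hypothesis and moment conditions make $U_t$ stationary with $\mathbb E\|U_t\|^2<\infty$.

### 2.2 Model and assumptions

Local cointegration means that $(\Delta\mathbf x_t,p_t)$ is stationary. We also require $\mathbf x_t$ to spread over the scale $\sqrt t$ in every direction, even given $p_t$, and its increments to be conditionally nondegenerate. Assumptions A.1 and A.2 state these conditions, which permit serial dependence and endogeneity. A *population* is a pair $(G,\{p_t\})$ satisfying them.

We call $B\ne0$ and $G$ *aligned* if $G\neq\delta_0$ and, for some unit vector $v$ and some $\beta\in\mathcal H_Y$,
$$Bx=(v'x)\beta,\qquad G(\mathbb Rv)=1 .$$
All locations then respond to a single forcing index, as in pattern scaling (Mitchell, 2003).

## 3 Attainable distributional responses

Table 1 lists the nonzero operators $B$ for which some population and some intercept meet each requirement.

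**Table 1.** Responses compatible with local cointegration.

| Requirement on the residual | Responses considered | Attainable $B$ | Theorem |
|---|---|---|---|
| Tends to zero in probability | Lipschitz | All | C.1 |
| Bounded mean square | Lipschitz | Rank one | B.1, C.1 |
| Uniformly bounded | Continuous | Rank one, admissible | D.1 |
| Jointly stationary with $(\Delta\mathbf x_t,p_t)$ | Continuous | Rank one, linear or arctangent | E.1 |

### 3.1 The cost of a second shape

Unless $B$ and $G$ are aligned, Theorem B.1 gives
$$\liminf_{t\to\infty}t^{-1/2}\,\mathbb E\|U_t\|^2>0. \tag{3.1}$$
The mechanism is cancellation between forcings. With probability of order $t^{-1/2}$, large forcings offset each other at a given location. That location then occupies an anomaly state to which the linear CLR model assigns exponentially small probability, producing a residual of order $\sqrt t$.

Theorem C.1 shows that this cost is essentially the only one. For any Lipschitz responses and any $\omega_t\to\infty$, some population has $U_t\to_p0$ and $\mathbb E\|U_t\|^2=O(\omega_t\sqrt t)$.

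**Remark 1 (Windows and estimation error).** The residual on $I$ is the recentered restriction of the residual on any larger window. Enlarging the window, even with $t$, therefore cannot evade (3.1). By the triangle inequality, the bound also survives a CLR estimation error with bounded mean square.

### 3.2 Bounded and stationary residuals

For real numbers $\theta_-<\min\beta$ and $\theta_+>\max\beta$, put
$$\rho_\pm(s)=\frac1{\theta_\pm-\beta(s)},\qquad\text{so that }\rho_-<0<\rho_+ . \tag{3.2}$$
A nonconstant $\beta\in C^1(I)$ is *admissible* if, for some such $\theta_\pm$, every tangent line of $\rho_-$ or $\rho_+$ lies between $\rho_-$ and $\rho_+$ throughout $I$.

Admissibility makes $\rho_+$ convex and $\rho_-$ concave. Both are increasing transforms of $\beta$, so a zero of $\beta'$ would both minimize and maximize $\beta$. Hence $\beta'$ never vanishes, and admissible responses are strictly monotone. Theorem D.1 shows that they are exactly the continuous shapes compatible with a uniformly bounded residual. Allowing the residual to grow sublinearly in $|\mathbf x_t|$ adds no others.

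Joint stationarity leaves only two families. Up to an additive constant, Theorem E.1 gives
$$\beta(s)=cs\qquad\text{or}\qquad\beta(s)=c\arctan\frac{s-s_0}{\sigma},\qquad c\neq0,\ \sigma>0. \tag{3.3}$$
The first is generated by translating a Gaussian density. The second is generated by heterogeneous loadings and changes dispersion and asymmetry as well as location.

## 4 A single shape: concluding remarks

Under our assumptions, local and distributional cointegration can coexist, and warming can then reshape the distribution. Different forcings, however, must act through the same shape. The common-response restriction $\beta_1=\beta_2$ can fail only through scalar factors.

The fitted responses in Figure 2 of Nam and Seo (2026) are neither proportional nor monotone. Their limit theory is unaffected, since it does not assume local cointegration. Within our framework, reading nonproportional responses as an exact long-run relation requires giving up linear cointegration at the local level.

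These conclusions are asymptotic and do not measure the discrepancy over the historical sample. They do not cover drifting forcings or residuals projected on a fixed finite basis. We also leave open whether the arbitrarily slow factor $\omega_t$ can be removed.

# Supplementary Appendix

## A Notation and assumptions

We write $|\cdot|$ for Euclidean norm or Lebesgue measure, $\|\cdot\|$ for the $L^2(I)$ norm, and $\boldsymbol\beta=(\beta_1,\dots,\beta_d)'$. Positive constants $c,C$ may change between occurrences. We regard $p_t$ as a random element of $L^1(du\otimes G)$; the map $(p,x)\mapsto F_p(\cdot,x)$ is then continuous into $L^1(\mathbb R)$. Define
$$H_p(x)=\operatorname{clr}F_p(\cdot,x)-\beta_0-Bx,$$
with infinite norm if $\log F_p(\cdot,x)\notin L^2(I)$. Thus $U_t=H_{p_t}(\mathbf x_t)$.

**Assumption A.1 (Forcing).** We have $\mathbf x_0=0$, the increments are strictly stationary, and $\Delta\mathbf x_1$ has a positive conditional density given $\Delta\mathbf x_2$. The density of $\mathbf x_t$ is at most $Ct^{-d/2}e^{-c|x|^2/t}$ everywhere and at least $ct^{-d/2}$ for $|x|\le\sqrt t$.

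**Assumption A.2 (Population).**

(i) The process $(\Delta\mathbf x_t,p_t)_{t\ge1}$ is strictly stationary, and $\log f_t\in L^2(I)$ almost surely.

(ii) Given $(\Delta\mathbf x_2,p_2)$, the increment $\Delta\mathbf x_1$ has a positive density.

(iii) Given $p_t$, the vector $\mathbf x_t$ has a density $\varphi_t$ with $\{t^{d/2}\inf_{|x|\le\sqrt t}\varphi_t(x)\}^{-1}=O_p(1)$.

For example, let $(\Delta\mathbf x_t,\zeta_t)$ be a centered stationary Gaussian vector process with bounded, uniformly positive definite spectral density. Let $p_t$ be a fixed function of $\zeta_t$ and the current value of an independent stationary process. Given these two variables, $\mathbf x_t$ is Gaussian with mean $O_p(\sqrt t)$ and covariance eigenvalues of order $t$. The conditional law in (ii) is a mixture of nondegenerate Gaussians. All the density conditions therefore hold.

Under Assumption A.1, a nonrandom $p$ defines a population whenever $\log F_p(\cdot,x)\in L^2(I)$ for almost every $x$.

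## B The lower bound

**Lemma B.1.** *If $B\ne0$ and $G$ are not aligned, then for every $p$ and $\beta_0$,*
$$\liminf_{R\to\infty}R^{-d-1}\int_{|x|\le R}\|H_p(x)\|^2dx>0,\qquad \liminf_{R\to\infty}R^{-1}\operatorname*{ess\,sup}_{|x|\le R}\|H_p(x)\|_\infty>0 .$$

*Proof.* If $G=\delta_0$, then $F_p$ does not depend on $x$ and both claims are immediate. Otherwise there are a nonzero $\lambda_0\in\operatorname{supp}G$ and $x^*\perp\lambda_0$ with $|x^*|=1/2$ and $Bx^*\neq0$. If there were not, we would have $\ker B=\lambda_0^\perp$ for every nonzero $\lambda_0$ in the support, which is alignment.

Since $Bx^*$ integrates to zero, it takes both signs. Choose $\eta>0$, $\epsilon\in(0,1/4)$, and sets $J_\pm\subset I$ of positive measure on which $\beta_0,\dots,\beta_d$ are bounded, such that
$$\pm\boldsymbol\beta(s)'x\ge\eta R\quad\text{for } s\in J_\pm,\ x\in\mathbb B_R:=\{|x-Rx^*|\le2\epsilon R\}.$$
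The set $\Lambda=\{\lambda:|\lambda'x^*|<\epsilon|\lambda|/2,\ |\lambda_0|/2<|\lambda|<2|\lambda_0|\}$ is a neighborhood of $\lambda_0$. For large $M$, the function $\tilde p=\min(p,1)\mathbf 1\{|u|\le M,\lambda\in\Lambda\}$ therefore has positive integral. Moreover, $F_{\tilde p}\le\min(F_p,1)$.

For large $R$ and all $s\in I$, $|u|\le M$, $\lambda\in\Lambda$, the hyperplane $\{x:\lambda'x=s-u\}$ passes within $\epsilon R$ of $Rx^*$. Hence
$$\int_{\mathbb B_R}F_{\tilde p}(s,x)\,dx=\iint\frac{\tilde p(u\mid\lambda)}{|\lambda|}\operatorname{vol}_{d-1}\{x\in\mathbb B_R:\lambda'x=s-u\}\,du\,G(d\lambda)\ge cR^{d-1}.$$
Points where $F_{\tilde p}<R^{-2}$ contribute $O(R^{d-2})$. Because $F_{\tilde p}\le1$, the set
$$S=\{(s,x)\in J_-\times\mathbb B_R:F_p(s,x)\ge R^{-2}\}$$
has measure at least $cR^{d-1}$.

For each $x$, Markov's inequality gives $F_p(s',x)\le2/|J_+|$ for $s'$ in at least half of $J_+$. For such $s'$, for $(s,x)\in S$, and for large $R$,
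$$H_p(x)(s)-H_p(x)(s')\ge2\eta R-2\log R-C\ge\eta R .$$
This proves the second claim. The first follows by integration, using $\|g\|^2=(2|I|)^{-1}\iint\{g(s)-g(s')\}^2ds\,ds'$ for $g\in\mathcal H_Y$. ∎

**Theorem B.1.** *Suppose that Assumptions A.1 and A.2 hold and $B\neq0$. Unless $B$ and $G$ are aligned, (3.1) holds for every $\beta_0$. In particular, it holds whenever $\operatorname{rank}B\ge2$.*

*Proof.* The law of $p_t$ does not depend on $t$. By Lemma B.1, there is $c>0$ such that, for all large $t$,
$$\int_{|x|\le\sqrt t}\|H_{p_t}(x)\|^2dx\ge ct^{(d+1)/2}$$
with probability at least $3/4$. By Assumption A.2(iii), there is $c'>0$ such that $\varphi_t\ge c't^{-d/2}$ on this ball with probability at least $3/4$. Conditioning on $p_t$ gives $\mathbb E\|U_t\|^2\ge cc'\sqrt t/2$. ∎

## C Sharpness of the lower bound

### C.1 A Venetian blind construction

A *slab* in $\mathbb R\times\mathbb R^d$ is a set $\{(z,w):0\le z-\ell(w)\le h\}$ with $\ell$ affine. Its thickness is $h$ and its slope is $|\nabla\ell|$. Put $Q=[0,1]\times[-1,1]^d$ and $Q^*=[0,1]\times[-2,2]^d$.

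We use the Kadec–Pełczyński splitting lemma (Albiac and Kalton, 2006, Section 5.2). On a finite measure space, every $L^1$-bounded sequence has a subsequence $m_n$ and sets $E_n$ of measure tending to zero such that $m_n\mathbf 1_{E_n^c}$ is uniformly integrable.

**Lemma C.1.** *Let $\Gamma=4^{2d+1}$. There are finite sums $m_n$ of slab indicators and functions $0\le g_n\le m_n$ such that:*

*(i) the slabs of $m_n$ have total thickness $\Gamma$, slopes at most $1/n$, and $|\ell(0)|\le2$;*

*(ii) $m_n\ge1$ on $Q$;*

*(iii) the $g_n$ are supported in $Q^*$, are uniformly integrable, and satisfy $\int g_n\ge1$;*

*(iv) $|K\cap\{m_n\ne g_n\}|\to0$ for every bounded measurable $K$.*

*Proof.* List the functions $1\pm w_i$ as $h_1,\dots,h_{2d}$. Starting from $e_0=1$, add $4h_1$, then $4^2h_2$, and so on, each in $n^2$ equal steps. This produces affine functions $e_0,\dots,e_q$ with
$$1=e_0\le\dots\le e_q\le e_{q+1}:=\Gamma\quad\text{on }[-1,1]^d .$$
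If $r=\max_i|w_i|\ge2$, choose $j$ with $h_j(w)=1-r$. Then
$$1+\sum_{i\le j}4^ih_i(w)\le(1+r)\frac{4^j-1}3-4^j(r-1)<0 ,$$
so the sequence $e_i(w)$ changes sign. When also $r\le n$, its steps up to index $q$ are at most $\Gamma/n$. Hence $|e_i(w)|\le\Gamma/n$ for some $i\le q$.

For a large integer $M$, take the $M^{q+1}$ slabs of thickness $\Gamma M^{-q-1}$ with
$$\ell=\sum_{i=0}^qj_iM^{-i-1}e_i,\qquad j_i\in\{0,\dots,M-1\},$$
and let $m_n$ be the sum of their indicators. Since $e_0$ is constant, (i) holds for large $M$.

For $w\in[-1,1]^d$, subtracting a suitable $j_iM^{-i-1}e_i(w)$ takes any number in $[0,M^{-i}e_i(w)]$ into $[0,M^{-i-1}e_{i+1}(w)]$. Iterating from $z\in[0,1]$ proves (ii).

Fix $n$ and let $M\to\infty$. Uniformly over $r\le n$, the section $\{z:m_n(z,w)>0\}$ lies within $O(1/M)$ of $[0,1]$. Fixing $j_0,\dots,j_{i-1}$ also covers this section by $M^i$ intervals of length $M^{-i}\{|e_i(w)|+O(1/M)\}$. For large $M$, every section of $\{m_n>0\}\setminus Q^*$ with $r\le n$ thus has length at most $2\Gamma/n$.

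Finally, $\int_{Q^*}m_n\le4^d\Gamma$. Apply the splitting lemma and put $g_n=m_n\mathbf 1_{Q^*\setminus E_n}$. Eventually $\int g_n\ge|Q\setminus E_n|\ge1$. Relabeling the subsequence gives (iii) and (iv) and preserves (i). ∎

### C.2 A population with prescribed responses

**Theorem C.1.** *Suppose that Assumption A.1 holds, $\beta_1,\dots,\beta_d$ are Lipschitz, $\beta_0=0$, and $\omega_t\to\infty$. There is a nonrandom population with bounded loadings such that*
$$U_t\to_p0,\qquad\mathbb E\|U_t\|^2=O(\omega_t\sqrt t).$$
*If $B$ has rank one, there is such a population with $\mathbb E\|U_t\|^2\le Ct^{-1/2}$ for all $t\ge1$.*

*Proof.*

**Step 1: Slabs as groups of locations.** Identify $(s,x)$ with $\xi=(z,w)$ through the measure-preserving map $z=x_1-s$, $w=(s,x_2,\dots,x_d)$. Consider a slab of thickness $h$ and gradient $\alpha$, with $|\alpha|\le1/2$. It confines $s-\lambda'x$ to an interval of length $h/(1+\alpha_1)\le2h$, where
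$$\lambda=(1,-\alpha_2,\dots,-\alpha_d)'/(1+\alpha_1).$$
Its indicator is that length times the pooled density of a group with loading $\lambda$ and uniform $u$.

Define the *mass* of a countable positive combination $F$ of such indicators as the sum of coefficient times thickness. If the mass is finite, $F$ is a constant multiple of some $F_p$ with bounded loadings, and $\int F\,dx_1$ equals the mass.

**Step 2: Approximating the target on a shell.** Let $\bar\beta=\sup_s|\boldsymbol\beta(s)|$ and $L=\bar\beta+(2\bar\beta+2)d+1$. On $\Omega=I\times\mathbb R^d$, define
$$\Phi(s,x)=e^{\boldsymbol\beta(s)'x-L|x|},\qquad\|f\|_*=\int_\Omega|f|\,e^{|x|}/\Phi .$$
For $k\ge1$, put $S_k=I\times\{k-1\le|x|<k\}$, $\phi_k=\Phi\mathbf 1_{S_k}$, and $\delta_k=e^{-(2\bar\beta+2)k}$. Let $\bar g$ be the probability density proportional to $g_n(\cdot/\delta_k)$.

The Lipschitz condition bounds the total variation of $\phi_k$ by $Ck^de^{-(L-\bar\beta)k}$. The density $\bar g$ is supported within $C\delta_k$ of zero. Within that distance of $S_k$, the weight in $\|\cdot\|_*$ is at most $Ce^{(L+\bar\beta+1)k}$. Thus, uniformly in $n$,
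$$\|\phi_k*\bar g-\phi_k\|_*\le Ck^de^{-k}.$$

Draw $\xi_1,\dots,\xi_N$ independently from the density proportional to $\phi_k$. The function $\|\phi_k\|_1N^{-1}\sum_i\bar g(\cdot-\xi_i)$ has mean $\phi_k*\bar g$. Truncating $\bar g$ at a level $K$ bounds its expected $L^1$ error by
$$C_k\Big\{KN^{-1/2}+\int(\bar g-K)_+\Big\}.$$
By uniform integrability, we can choose $N=N_k$ *independently of $n$* so that, for each $n$, some points $\xi_i\in S_k$ make the error at most $e^{-k}$ in $\|\cdot\|_*$.

Choose $C_0$ so that $\sigma_k(\xi)=\xi/(C_0k)+(1/2,0)$ maps $S_k$ into $Q$ for all $k$. Define
$$F_k(\xi)=\frac{\|\phi_k\|_1}{N_k\delta_k^{d+1}\int g_n}\sum_{i=1}^{N_k}m_n\Big(\frac{\xi-\xi_i}{\delta_k}\Big)+e^{-C_1k}m_n(\sigma_k(\xi)),$$
and define $\tilde F_k\le F_k$ by replacing $m_n$ with $g_n$. The last term of $\tilde F_k$ is supported in $\{|\xi|\le Ck\}$, so its $\|\cdot\|_*$ norm is $O(e^{-k})$ for a large constant $C_1$. Uniformly in $n$, we obtain
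$$\|\tilde F_k-\phi_k\|_*\le Ck^de^{-k},\qquad F_k\ge e^{-C_1k}\ \text{ on }S_k. \tag{C.1}$$

By the choice of $L$, the mass of $F_k$ is at most
$$\Gamma\big(\|\phi_k\|_1\delta_k^{-d}+C_0ke^{-C_1k}\big)\le Ck^de^{-k}.$$
Its slabs have total thickness $\Theta_k=\Gamma(N_k\delta_k+C_0k)$, which does not depend on $n$. By Lemma C.1(i), they meet $\Omega$ inside $\{|x_1|\le C_2k+|x|/n\}$ for a constant $C_2$.

**Step 3: Controlling the effect on distant shells.** Assume without loss of generality that $\omega_t\ge1$. The function $\omega(R)=\inf_t(\omega_t+R/\sqrt t)$ is nondecreasing and tends to infinity. Choose increasing radii $D_k\ge2C_2k^2$ with $\omega(D_k)\ge\sum_{j\le k}\Theta_j$. Only now choose $n=n_k\ge2k$, using Lemma C.1(iv), so that
$$\int_\Omega e^{|x|}\,\mathbf 1\{F_k\ne\tilde F_k,\ |x|\le D_k\}\le2^{-k}.$$
Then $F=\sum_kF_k$ has finite mass, and $\tilde F=\sum_k\tilde F_k$ satisfies $\|\tilde F-\Phi\|_*<\infty$.

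Put $Z_k=\Omega\cap\{F_k>0,\ |x|>D_k\}$ and $Z=\bigcup_kZ_k$. The bounds on slab position and thickness give
$$Z_k\subset\{|x_1|<|x|/k\},\qquad|Z\cap\{|x|\le R\}|\le CR^{d-1}\omega(R). \tag{C.2}$$
Let $Z'$ be the part of $\Omega\setminus Z$ where $F\ne\tilde F$ or $|\tilde F/\Phi-1|>1/2$. Then $\int_{Z'}e^{|x|}\le1+2\|\tilde F-\Phi\|_*<\infty$.

**Step 4: Bounding the residual.** The residual $H_p(x)$ is the centered version of $V(\cdot,x)$, where $V=\log(F/\Phi)$. Outside $Z\cup Z'$, we have $V^2\le2|\tilde F/\Phi-1|$. Everywhere on $\Omega$, (C.1) and $(\log_+F)^2\le F$ give $V^2\le C(1+|x|^2)+2F$. Therefore
$$\|H_p(x)\|^2\le\Psi(x)+C(1+|x|^2)\int_I\mathbf 1_Z(s,x)\,ds, \tag{C.3}$$
where
$$\Psi(x)=\int_I\big\{2F+2|\tilde F/\Phi-1|+C(1+|x|^2)\mathbf 1_{Z'}\big\}\,ds .$$
For $R\ge1$, we have $\int_{|x|\le R}\Psi\le CR^{d-1}$. In particular, (C.3) is finite almost everywhere, so $p$ defines a population.

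Apply the density bound in Assumption A.1 on the shells $(j-1)\sqrt t\le|x|<j\sqrt t$ and sum over $j$. This gives $\mathbb E\Psi(\mathbf x_t)=O(t^{-1/2})$. By (C.2) and $\omega(j\sqrt t)\le\omega_t+j$, the second term of (C.3) has expectation $O(\omega_t\sqrt t)$.

That term also vanishes with probability tending to one. For fixed $k_0$, the sets $Z_k$ with $k\le k_0$ project onto a subset of finitely many strips of bounded width in $\mathbb R^d$. These have probability $O(t^{-1/2})$. The remaining sets project into $\{|x_1|<|x|/k_0\}$, which has probability at most $C/k_0$. Hence $U_t\to_p0$.

When $d=1$, (C.2) shows that $Z$ is empty, so $\int_{\mathbb R}\|H_p(x)\|^2dx<\infty$. If $Bx=(v'x)\beta$, apply this case to $v'\mathbf x_t$, whose density is at most $Ct^{-1/2}$. ∎

## D Responses with a bounded residual

The next lemma exchanges the roles of the anomaly and the forcing. It shows that $F_p(s,\cdot)$ is itself proportional to the density of a random affine function of $s$.

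**Lemma D.1.** *Let $d=1$ and let $\beta$ be continuous and nonconstant. Suppose that, almost everywhere on $I\times\mathbb R$,*
$$\log F_p(s,x)=\gamma(s)+\beta(s)x-\psi(x)+r(s,x), \tag{D.1}$$
*where $\gamma,\psi$ are finite and measurable and $|r|\le K_\epsilon+\epsilon|x|$ for every $\epsilon>0$. Let $\theta_\pm$ be the possibly infinite endpoints of the interval on which $\kappa(\theta)=\log\int e^{\theta x-\psi(x)}dx$ is finite. Then:*

*(i) There is a random vector $(A_0,A_1)$ with moment generating function finite near zero such that $A_0+A_1s$ has a density for every real $s$. For almost every $s\in I$, this density is $cF_p(s,\cdot)$, with $c$ independent of $s$.*

*(ii) We have $\theta_-<\min\beta$ and $\theta_+>\max\beta$. With $1/(\pm\infty)=0$ in (3.2), some compact set $\mathcal C$ of affine functions has upper envelope $\rho_+$ and lower envelope $\rho_-$ on $I$.*

*Proof.* Call $s$ *good* if (D.1) and its error bounds hold for almost every $x$. Almost every $s$ is good. Integrating near the extreme points of $\beta$ and using $\int_IF_p\,ds\le1$ gives
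$$\psi(x)\ge\max_s\{\beta(s)x\}-2\epsilon|x|-C_\epsilon .$$
Thus $\theta_-\le\min\beta$ and $\theta_+\ge\max\beta$. For good $s$, the function $F_p(s,\cdot)$ is integrable on at least one half-line, and on both if $\min\beta<\beta(s)<\max\beta$. Its summand $G(\{0\})p(s\mid0)$ is constant in $x$ and must therefore vanish.

Let $\mu$ be the image of $|\lambda|^{-1}\mathbf 1\{\lambda\ne0\}p(u\mid\lambda)\,du\,G(d\lambda)$ under $(A_0,A_1)=(-u/\lambda,1/\lambda)$. The substitution $u=s-\lambda x$ shows that $A_0+A_1s$ has $\mu$-density
$$x\mapsto\int_{\lambda\neq0}p(s-\lambda x\mid\lambda)\,G(d\lambda)$$
for every real $s$. A good $s$ with an intermediate value of $\beta$ shows that $\mu$ is finite and nonzero. Normalize it to a probability measure.

For good $s$, the quantity $M_s(\tau)=\mathbb Ee^{\tau(A_0+A_1s)}$ is finite when $\beta(s)+\tau\in(\theta_-,\theta_+)$ and infinite when $\beta(s)+\tau\notin[\theta_-,\theta_+]$. Using two good points with intermediate values, we see that the convex set
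$$\mathcal K=\{(\tau_0,\tau_1):\mathbb Ee^{\tau_0A_0+\tau_1A_1}<\infty\}$$
contains a neighborhood of zero. This proves (i).

The gauge $N$ of $\mathcal K$ is finite and sublinear, so it is the support function of a compact set. Identify that set with a set $\mathcal C$ of affine functions. For good $s$,
$$1/N(1,s)=\theta_+-\beta(s),\qquad1/N(-1,-s)=\beta(s)-\theta_- .$$
Continuity of $N$ and $\beta$ now gives (ii). ∎

**Theorem D.1.** *Suppose that Assumption A.1 holds, $B\ne0$, and $\beta_1,\dots,\beta_d$ are continuous. The following are equivalent.*

*(i) For some population and intercept, and every $\epsilon>0$, there is a finite measurable $K_\epsilon$ with $\|U_t\|_\infty\le K_\epsilon(p_t)+\epsilon|\mathbf x_t|$ almost surely for all $t$.*

*(ii) For some population and intercept, $\sup_t\|U_t\|_\infty$ is almost surely bounded by a constant.*

*(iii) $Bx=(v'x)\beta$ for a unit vector $v$ and an admissible $\beta$.*

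*Proof.* Clearly (ii) implies (i). Steps 1 and 2 show that (i) implies (iii), and Step 3 shows that (iii) implies (ii).

**Step 1: Reduction and infinite endpoints.** By Assumption A.2(ii), $\mathbf x_2$ has a positive density given $p_2$. Hence some $p$ satisfies $\|H_p(x)\|_\infty\le K_\epsilon+\epsilon|x|$ for almost every $x$ and all rational $\epsilon>0$. Lemma B.1 forces alignment. Then $H_p$ depends only on $v'x$, so we may take $d=1$ and apply Lemma D.1.

We claim that $\beta$ is convex if $\theta_+=\infty$. Put $k(\theta)=\int_0^\infty e^{\theta x-\psi(x)}dx$. The measure $e^{-\psi}dx$ has unbounded support, so $k(\theta)\to\infty$ and $k(\theta+\epsilon)/k(\theta)\to\infty$ as $\theta\to\infty$. For fixed good $s$ and all $\tau>0$,
$$c_\epsilon k(\tau+\beta(s)-\epsilon)\le M_s(\tau)\le1+C_\epsilon k(\tau+\beta(s)+\epsilon).$$
If convexity fails, there are good points $s_1,s_2$ and $s=\alpha s_1+(1-\alpha)s_2$, with $0<\alpha<1$, such that
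$$4\epsilon:=\beta(s)-\alpha\beta(s_1)-(1-\alpha)\beta(s_2)>0 .$$
Set $\tau_j=\theta-\beta(s_j)$ and $1/\tau=\alpha/\tau_1+(1-\alpha)/\tau_2$. Then $\tau(1,s)$ is a convex combination of the $\tau_j(1,s_j)$, and $\tau+\beta(s)=\theta+4\epsilon+o(1)$. For large $\theta$, convexity of the moment generating function yields
$$c_\epsilon k(\theta+2\epsilon)\le M_s(\tau)\le\max_jM_{s_j}(\tau_j)\le1+C_\epsilon k(\theta+\epsilon),$$
a contradiction. Symmetrically, $\beta$ is concave if $\theta_-=-\infty$.

**Step 2: Admissibility.** The function $\beta$ is Lipschitz. It is affine if both endpoints are infinite, and otherwise it is a smooth transform of an envelope of $\mathcal C$.

Replace each infinite endpoint by $\pm\theta$ with $\theta$ large. By Lemma D.1 and Step 1, the resulting $\rho_+$ is convex and $\rho_-$ is concave. The first property excludes downward jumps of $\beta'$ and the second excludes upward jumps, so $\beta\in C^1(I)$.

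For an endpoint that was finite, the tangents of the corresponding envelope belong to $\mathcal C$. They lie between the original envelopes, and hence between the new ones. For a replaced endpoint, the tangents equal $\pm1/\theta+O(\theta^{-2})$ on $I$. They keep their sign and cannot cross the other envelope. Thus $\beta$ is admissible.

**Step 3: Construction.** It suffices to treat $d=1$. Let $\ell_r$ be the tangent of $\rho_+$ at $r$. For $n\ge1$, the relatively open intervals
$$J_r=\{s\in I:\rho_+(s)-\ell_r(s)<1/n\}$$
cover $I$. Take a minimal finite subcover, indexed by $r_1<r_2<\cdots$. No point lies in three of its members.

By convexity, $\ell_r(s)$ is nonincreasing in $r\ge s$. If $r_j$ belonged to $J_{r_{j+2}}$, it would also belong to $J_{r_{j+1}}$ and $J_{r_j}$, which is impossible. Hence $\ell_{r_j}(s)-\ell_{r_{j+2}}(s)\ge1/n$ at $s=r_j$, and therefore for all $s\le r_j$. The symmetric statement holds for tangency points to the left of $s$.

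Do the same for $\rho_-$ and let $\mathcal L_n$ be the union of the two tangent families. For each $s$, a half-open interval of length $1/n$ contains $\ell(s)$ for at most eight $\ell\in\mathcal L_n$. In particular, $\#\mathcal L_n\le Cn$. With $h=1+\max|\rho_\pm|$, define
$$F(s,x)=\sum_{n\ge1}e^{-n}\sum_{\ell\in\mathcal L_n}\mathbf 1\{|x-n\ell(s)|\le h\}.$$
Each indicator is $2h/(n|\ell'|)$ times the pooled density of a group with loading $1/(n\ell')$ and uniform $u$. Since $\beta'$ never vanishes, the slopes $\ell'$ are bounded away from zero. The weights are therefore summable, and $F$ is a constant multiple of some $F_p$.

Let $x>0$ and $s\in I$. The inner sum is bounded uniformly in $n,s,x$. It vanishes unless $n\rho_+(s)\ge x-h$, because every tangent lies below $\rho_+$. It is positive for $n=\lceil x/\rho_+(s)\rceil$, by the covering property. Hence
$$\log F(s,x)=-x/\rho_+(s)+O(1)=\beta(s)x-\theta_+x+O(1)$$
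uniformly. The same holds for $x<0$ with $\theta_-$ in place of $\theta_+$. Centering proves (ii) with $\beta_0=0$. ∎

## E Responses with a stationary residual

**Theorem E.1.** *Suppose that Assumption A.1 holds, $B\ne0$, and $\beta_1,\dots,\beta_d$ are continuous. A population with $(\Delta\mathbf x_t,p_t,U_t)_{t\ge1}$ strictly stationary exists if and only if $Bx=(v'x)\beta$, with $\beta$ as in (3.3) up to an additive constant. In every such population, $B$ and $G$ are aligned, and $f_t$ almost surely has the Gaussian or Pearson type IV form on $I$, respectively.*

*Proof.*

**Step 1: Necessity.** Since $\mathbf x_0=0$, we have $U_1=H_{p_1}(\Delta\mathbf x_1)$. Stationarity transfers this identity to date 2, so
$$H_{p_2}(\Delta\mathbf x_2)=U_2=H_{p_2}(\Delta\mathbf x_1+\Delta\mathbf x_2)\quad\text{almost surely}.$$
By Assumption A.2(ii), $H_p$ is constant almost everywhere for almost every realization $p$. Lemma B.1 gives alignment. We may therefore take $d=1$ and apply Lemma D.1 with $r=0$.

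For good $s$, the density of $A_0+A_1s$ is $\exp\{\beta(s)x-\psi(x)-\kappa(\beta(s))\}$, and $\gamma(s)+\kappa(\beta(s))$ is constant. Taking the mean and variance gives
$$\kappa'(\beta(s))=\mathbb EA_0+s\,\mathbb EA_1,\qquad\kappa''(\beta(s))=q(s):=\operatorname{Var}(A_0+A_1s).$$
These identities extend to all of $I$ by continuity. Since $\kappa''>0$, the function $\beta$ is smooth, with $\beta'=\mathbb EA_1/q$ and $\mathbb EA_1\neq0$.

The polynomial $q$ has degree at most two. It is positive on all of $\mathbb R$, because $A_0+A_1s$ always has a density. It is therefore constant or a positive multiple of $(s-s_0)^2+\sigma^2$, and integration gives (3.3). Moreover, a version of $F_p$ satisfies
$$\partial_s\log F_p(s,x)=\frac{\mathbb EA_1\,(x-\mathbb EA_0-s\,\mathbb EA_1)}{q(s)}\quad\text{on }I .$$
This is Pearson's differential equation in its Gaussian or type IV case.

**Step 2: Sufficiency.** For the linear response, give every location the loading $cv$ and let $u$ be standard normal.

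For the arctangent, let $W,\tilde W$ be independent standard Brownian motions, fix $\alpha>0$, and put
$$u^*=\int_0^\infty e^{W_r-\alpha r}\,d\tilde W_r,\qquad\lambda^*=\int_0^\infty e^{W_r-\alpha r}\,dr .$$
By Paulsen (1993) and Baldi et al. (2001), for every real $x$ the variable $u^*+\lambda^*x$ has density proportional to
$$(1+s^2)^{-\alpha-1/2}\exp(2x\arctan s).$$
Given $W$, the variable $u^*$ is nondegenerate Gaussian, so it has a conditional density given $\lambda^*$. Take the cross-sectional law of $(u,\lambda)$ to be that of $(s_0+\sigma u^*,\,c\sigma\lambda^*v/2)$.

In both constructions, $\operatorname{clr}F_p(\cdot,x)=\operatorname{clr}F_p(\cdot,0)+Bx$ for every $x$. The residual is constant and hence jointly stationary with the forcing increments. ∎
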